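# Trapped Below Capacity: A Product Law for the Worst-Case Stability of FIFO Serving Pipelines

Claude

*Autonomous unpublished manuscript*

## Abstract

A single FIFO engine serving multi-turn sessions works off any backlog once its load is below one. We determine what replaces this rule when each turn passes through $J\ge2$ FIFO stages, as in disaggregated LLM serving. Our model is a multiclass network with Poisson arrivals, exponential service times, no cache hits and no tool time. Pipeline sessions put load $\rho_j<1$ on stage $j$, with arbitrary turn-dependent costs. Side traffic follows arbitrary routes and has load $\varphi$, summed over the stages. We prove that every such network is positive recurrent if
$$\varphi<\prod_{j=1}^J(1-\rho_j),$$
and that for all positive loads satisfying the reverse strict inequality some such network is transient. Thus side traffic that adds 0.6% to each of two stages at 90% load can make the backlog diverge. In the fluid model without side arrivals, the worst-case time to drain work $V$ is $V$ divided by the same product. Finally, on every strongly connected routing graph other than a directed cycle, the exact worst-case threshold for FIFO is that the station loads sum to one. The unstable workloads are constructed, not measured, and the boundary cases are left open.

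## 1 Introduction

Valse and Jannesari [18] study an LLM engine whose prefix cache has stopped producing hits. They idealize it as one FIFO server to which each session returns for its next turn, at a cost that depends on the turn. Its successive cycles obey a renewal recursion, and its backlog drains exactly when the all-miss load is below one. With Samani [19], they later proved the same threshold for a stochastic single queue with an LRU cache. For one engine, then, a load computed with the cache disabled tells the operator whether recovery is guaranteed.

Deployed systems have several queues. A turn may pass through prefill, KV transfer and decode before the next turn starts. Some sessions depart from this order, for instance by running follow-up turns on the decode worker [13]. For networks it has been known since Bramson [3] and Seidman [16] that FIFO can be unstable although every load is below one.

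**The question.** Which loads guarantee recovery in a network? An operator can estimate the load on each stage far more easily than the way that load is spread over turns and routes. We therefore ask for the exact condition on the loads alone under which every workload is stable.

**Contributions.**

1. **The product law** (Theorem 1). For a pipeline with one entry and loads $\rho_j\in(0,1)$, the worst-case threshold on the total side load is $\Pi=\prod_j(1-\rho_j)$. It does not depend on how the side load is divided among the stages, provided each gets some. For eight half-loaded stages it is below 0.4% of one server.

2. **The recovery time** (Theorem 2). Without side arrivals, a fluid pipeline drains work $V$ within time $V/\Pi$, and no smaller constant holds for all workloads. Recovery from a stall can take exponentially long in the number of stages.

3. **The threshold of a routing graph** (Theorem 3). On a strongly connected graph that is not a directed cycle, any positive loads with sum above one are the loads of a transient FIFO network. In the worst case, $J$ servers have the capacity of one.

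Theorems 1 and 3 concern Markovian networks, and Theorem 2 concerns their fluid model. All three are worst-case statements over workloads with given loads.

## 2 The model and the product law

**The network.** There are $J\ge2$ single-server FIFO stations and finitely many job classes. We write $k\in j$ if class $k$ is served at station $j$. Class $k$ has Poisson external arrivals of rate $\alpha_k\ge0$ and exponential service times of mean $m_k>0$. After service, a job moves to class $l$ with probability $P_{kl}$, and otherwise leaves. We assume $P^n\to0$, and all primitives are independent. Flows are row vectors and $m$ is a column vector. The load of class $k$ is $[\alpha(I-P)^{-1}]_k\,m_k$.

The ordered contents of the queues form a Markov chain. The network is *stable* if the empty state is positive recurrent. It is *transient* if the number of jobs tends to infinity almost surely from every initial state.

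The classes are divided into two sets, each closed under routing.

- *Pipeline traffic* enters at station 1 and moves only along $1\to2\to\dots\to J\to1$. One lap is one turn. Costs and exit probabilities are arbitrary. Its load at station $j$ is $\rho_j<1$.
- *Side traffic* is unrestricted. Its load at station $j$ is $\varphi_j$.

Either set may be empty. Put
$$\varphi=\sum_j\varphi_j,\qquad \Pi=\prod_j(1-\rho_j).$$

**The fluid model.** A fluid solution consists of nondecreasing departures $D(t)$ with $D(0)=0$, arrivals $A(t)$, contents $Z(t)$ and workloads $W_j(t)=\sum_{k\in j}m_kZ_k(t)$ such that:

- **(F1)** $A(t)=\alpha t+D(t)P$ and $Z(t)=Z(0)+A(t)-D(t)\ge0$;
- **(F2)** the idle time $Y_j(t)=t-\sum_{k\in j}m_kD_k(t)$ is nondecreasing, and increases only when $W_j=0$;
- **(F3)** $D_k(t+W_j(t))=Z_k(0)+A_k(t)$ for $k\in j$.

These are the standard FIFO fluid equations [5, 6, 7]. Solutions need not be unique, and our statements hold for all of them.

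Fluid that joins station $j$ at time $t$ leaves at $f_j(t)=t+W_j(t)$. The *lap map* is $\Phi=f_J\circ\dots\circ f_1$, and we write $u_n=\Phi^n(0)$. Let $Z^{\mathrm p}$ be the pipeline part of $Z$, and let $V^{\mathrm p}=Z^{\mathrm p}(I-P)^{-1}m$ be its remaining work, future visits included. Total mass is denoted by $|\cdot|$.

**Lemma 1 (the lap inequality).** *Suppose that $Z(t)\ne0$ for $a\le t<b$, and let $S(a,b)$ be the side work served during $[a,b]$. Then*
$$\Pi\,(b-a)\le V^{\mathrm p}(a)+S(a,b).\tag{1}$$
*Moreover, for any set $\mathcal L$ of side classes at station 1, the contribution of $\mathcal L$ to $S(a,b)$ may be replaced by*
$$\sum_{n\ge0:\ \Phi^n(a)<b}\ \sum_{k\in\mathcal L}m_kZ_k(\Phi^n(a)).\tag{2}$$

**Lemma 2 (amplification).** *Let $\rho\in(0,1)^J$, $n_1\ge1$ and $\Gamma<1/\Pi$. There are an integer $n_2\ge n_1$ and a pipeline workload with loads $\rho$, arrival rate 1 and a bounded number of turns such that, whatever the side traffic, every fluid solution satisfies $u_{n_2}\ge\Gamma u_{n_1}$. The turn count can be taken truncated geometric, and each stage's cost increasing in the turn index.*

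**Theorem 1 (the product law).**

*(a) If $\varphi<\Pi$, the network is stable.*

*(b) Let $\rho_j\in(0,1)$ and $\varphi_j>0$ be any numbers with $\varphi>\Pi$. There is a transient network with exactly these loads. All its jobs enter at station 1, and its side traffic uses only the pipeline's edges and a loop at station 1.*

For example, take $\rho_1=\rho_2=0.9$, so that $\Pi=0.01$. With side load $0.004$ at each station, every workload is stable. With side load $0.006$ at each station, some workload is transient, although both stations have more than 9% spare capacity.

**Theorem 2 (recovery time).** *Let $\rho\in(0,1)^J$, and suppose that no side traffic arrives.*

*(a) Every fluid solution with initial remaining work $V=Z(0)(I-P)^{-1}m$ is empty from time $V/\Pi$ on.*

*(b) For each $\Gamma<1/\Pi$ there is a pipeline workload with loads $\rho$ such that, after a stall of length $V$, every fluid solution is nonempty on $[0,\Gamma V)$. Here a stall is an initial state containing only side work $V$ at station 1, which leaves after service.*

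For one station, $V/(1-\rho)$ is the classical busy period used in [18]. Theorem 2 says that in a pipeline these factors multiply in the worst case.

A network is *on* a directed graph $G$, with loops allowed, if its stations are the vertices of $G$ and every possible move follows an edge.

**Theorem 3 (routing graphs).** *Let $G$ be strongly connected, with $J\ge2$ vertices, and not a directed cycle. Let $r_1,\dots,r_J>0$.*

*(a) If $\sum_jr_j<1$, every network on $G$ with station loads $r_j$ is stable.*

*(b) If $\sum_jr_j>1$, some network on $G$ with these loads is transient. All its jobs can be made to enter at any one prescribed station.*

Part (a) is the elementary condition that holds for every non-idling discipline. Part (b) says that FIFO guarantees nothing more. On a directed cycle with one entry, by contrast, Theorem 1(a) gives stability whenever every load is below one. Adding any one edge to that cycle lowers the guaranteed common load from $1$ to $1/J$.

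**Proof idea.** Follow two nearby probes around the pipeline, and let $y_n$ be their separation after $n$ laps. An empty station leaves the separation unchanged. A nonempty station replaces it by the work lying between the probes. Only the last nonempty station of a lap matters, so
$$y_n\le\max_j\sum_k w_{j,k}\,y_{n-k}+\xi_n .$$
Here $w_{j,k}$ is the load of turn $k$ at station $j$, and $\xi_n$ collects initial work and side work. The convolution of the $J$ single-station renewal sequences gives a supersolution for all $J$ branches at once, and its sum is $1/\Pi$. This proves Lemma 1. The bound is nearly attained when the stations' costs are concentrated at widely separated turns, which proves Lemma 2.

For instability, a batch of side jobs uses the stations one after another, which takes time close to $\varphi$ per unit of mass. The pipeline stretches this time to nearly $\varphi/\Pi$. If the side jobs arriving meanwhile form a new batch, batches grow by a factor near $\varphi/\Pi>1$.

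The difficulty is to form that batch, since FIFO has spread the new jobs over many laps. We make the old batch do it. It first circulates on a short cycle, slowing that cycle while the new jobs gather there. It then blocks a station outside the cycle, and the gathered jobs queue behind it. The refinement (2) shows that the gathering finishes in time although the old batch keeps the cycle busy. Appendix A gives complete proofs.

**What is new.** Following FIFO orbits, and the renewal recursion for one station, are from [18]. Proving transience by a cycle that returns to a larger copy of its initial state is classical [3, 14, 15]. Delaying jobs by many quick visits is Bramson's device [3]. The additions here are the product bound for the recursion with a maximum, the workload that attains it, and the route that rebuilds a batch in arbitrarily little time on any graph of Theorem 3. To our knowledge, the thresholds in the three theorems have not appeared before.

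## 3 Related work

**Unstable FIFO networks.** Bramson [3] and Seidman [16] gave the first examples. Bramson [4] then obtained instability at arbitrarily small loads by using many stations. Theorem 3 identifies the threshold behind these examples. In particular, instability with every load equal to $r<1$ is possible with $J>1/r$ stations and impossible with $J<1/r$. For two stations, a threshold at which two loads sum to one is familiar from the priority networks of Lu and Kumar [14] and Rybko and Stolyar [15]; see [11].

**Stable FIFO networks and rings.** Bramson [5] proved that subcritical FIFO networks are stable when mean service times depend only on the station. That assumption excludes costs that grow with a session's context. Chen and Zhang [7] give sufficient conditions for general FIFO networks.

Rings with station-dependent service rates are stable under all non-idling disciplines [11, 17]. With class-dependent rates this fails, already for two laps of three stations [10], so Theorem 1(a) depends on FIFO order. Khanin et al. [12] study steady fluid solutions of FIFO networks, including overloaded ones.

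In adversarial packet models, stable graphs have been characterized [1, 20], and FIFO can be unstable at arbitrarily low load [2]. There an adversary times the arrivals, whereas ours are Poisson.

**LLM serving.** Dai et al. [9] prove throughput optimality of work-conserving scheduling for acyclic and fork-join agent workloads, and show by example that it can fail with cyclic routing. Their model includes batching, which ours omits. The single-queue results of [19] include the cache, which ours also omits.

## 4 Limitations

**The theory.** We do not settle the cases $\varphi=\Pi$ and $\sum_jr_j=1$. Pipeline traffic must have a single entry, and a session type that ever leaves the pipeline order counts entirely as side traffic. The extremal workloads have very long routes and widely separated costs. They show that no better guarantee can be read from the loads. They do not show that any measured workload is unstable.

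**The model.** Each stage is one FIFO server whose mean costs do not depend on the state, as in the all-miss regime of [18]. Batching, memory limits, tool delays and the return of cache hits are not modelled. We report no experiments.

## 5 Conclusion

For one FIFO engine, the room left for further traffic is $1-\rho$. For a FIFO pipeline, the room that the loads guarantee is $\prod_j(1-\rho_j)$, which can be exponentially smaller than the spare capacity of any stage. The same product sets the worst-case fluid recovery time. Once routes may range over a strongly connected graph that is not a cycle, the guarantee is that of a single server.

## Appendix A: Proofs

### A.1 Orbits and parcels

By (F2), all components of a fluid solution are Lipschitz. A time shift of a solution is again a solution. From (F1) and (F2),
$$f_j(t)=\sum_{k\in j}m_k\big(Z_k(0)+A_k(t)\big)+Y_j(t),\tag{3}$$
so $f_j$ is nondecreasing. Also $t\le f_j(t)\le\Phi(t)$. By (F3), the fluid served at $j$ during $[t,f_j(t)]$ is exactly its content at time $t$.

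We have $\Phi(t)=t$ if and only if $Z(t)=0$, and such a time is fixed by every $f_j$. Monotonicity then gives the following fact.

**(O)** If $t'$ is obtained from $t$ by a composition of the maps $f_j$, the network is nonempty on $[t,t')$.

By (F3), the measure $dD_k$ is the sum of an initial part, of mass $Z_k(0)$ on $[0,f_j(0)]$, and the image of $dA_k$ under $f_j$. Substituting (F1) repeatedly and using $P^n\to0$, we can represent the solution as a superposition of *parcels*. A parcel chooses its route according to $P$. If it joins station $j$ at time $t$, it is served at time $f_j(t)$. Since $D$ is continuous, the parcels moving at any given instant have mass zero.

Suppose parcels repeat a closed walk whose maps $f_j$ compose to $g$, and stop with probability $p$ after each repetition. Successive completion times are related by $g$. A repetition in progress at time $t$ ends in $[t,g(t)]$. This gives a second fact.

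**(R)** At most a fraction $np$ of these parcels stop during $[t,g^n(t))$. Of those repeating the walk at time $t$, at most a fraction $(1-p)^n$ are still doing so after $g^n(t)$.

### A.2 The lap inequality and stability

**Proof of Lemma 1.** Shift time so that $a=0$. Read station indices modulo $J$. For $x\in[0,u_1]$ put
$$T_0(x)=x,\qquad T_i(x)=f_i(T_{i-1}(x)),\qquad y_n=T_{nJ}'.$$
These maps are nondecreasing and Lipschitz, and $T_i(u_1)=T_{i+J}(0)$. Statements about derivatives below hold for almost every $x$.

*Pipeline work along the orbit.* Let $Q_i(x)$ be the vector $Z(0)+A(T_{i-1}(x))$, restricted to the pipeline classes at station $i$. Let $\alpha^{\mathrm p}$ be the pipeline part of $\alpha$. Let $E(x)$ be the vector of pipeline fluid that moves from station $J$ to station 1 during $[0,x]$. With $Z^{\mathrm p}_{[i]}$ the restriction of $Z^{\mathrm p}$ to station $i$, (F1) and (F3) give
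$$Q_1(x)=Z^{\mathrm p}_{[1]}(0)+\alpha^{\mathrm p}x+E(x),$$
$$Q_{i+1}(x)=Z^{\mathrm p}_{[i+1]}(0)+\mathbf 1\{J\mid i\}\,\alpha^{\mathrm p}T_i(x)+Q_i(x)P.$$
Put $w_{j,k}=\alpha^{\mathrm p}P^{(k-1)J+j-1}m$, so that $\sum_{k\ge1}w_{j,k}=\rho_j$. For $i=(n-1)J+j$ with $1\le j\le J$, differentiating and unrolling gives
$$Q_i'\,m=\sum_{k=1}^n w_{j,k}\,y_{n-k}+E'P^{i-1}m.\tag{4}$$
By (F3), $E(u_1)=Q_J(0)P$. The recursion at $x=0$ therefore gives
$$\sum_{j=1}^JQ_j(0)\,m+\sum_{i\ge1}E(u_1)P^{i-1}m=V^{\mathrm p}(0).\tag{5}$$

*One lap.* Let $S_j(t)$ be the side work served at station $j$ by time $t$. By (3) and (F3),
$$T_i=Q_im+S_j\circ T_i+Y_j\circ T_{i-1}.$$
On the open set where $W_j\circ T_{i-1}>0$, the last term is locally constant. Hence $T_i'=Q_i'm+(S_j\circ T_i)'$ there. On the complement, $T_i=T_{i-1}$, so $T_i'=T_{i-1}'$ almost everywhere.

Let $n\ge1$ and $T_{nJ}(x)<b$. The network is nonempty at $T_{(n-1)J}(x)$, so lap $n$ meets a nonempty station. Let $j=j_n(x)$ be the last one, and let $i=(n-1)J+j$. Then $y_n=T_i'$. Define
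$$\xi_n=E'P^{i-1}m+(S_j\circ T_i)'.$$
Put $\xi_n=0$ if $T_{nJ}(x)\ge b$, and $\xi_0=\mathbf 1\{x<b\}$. Let $\tilde y_n=y_n\mathbf 1\{T_{nJ}<b\}$. These indicators are nonincreasing in $n$, so (4) yields
$$\tilde y_n\le\max_j\sum_{k=1}^nw_{j,k}\,\tilde y_{n-k}+\xi_n\qquad(n\ge0).\tag{6}$$

*The supersolution.* Write $w_j(z)=\sum_kw_{j,k}z^k$, and define $\gamma_n\ge0$ by
$$\sum_n\gamma_nz^n=\prod_j\frac1{1-w_j(z)}.$$
Then $\sum_n\gamma_n=1/\Pi$. Multiplying this series by $1-w_j(z)$ leaves a series with nonnegative coefficients and constant term 1. So $\bar y=\gamma*\xi$ satisfies $\bar y\ge w_j*\bar y+\xi$ for every $j$. Induction in (6) gives $\tilde y\le\bar y$, and hence
$$\Pi\sum_n\tilde y_n\le\sum_n\xi_n.\tag{7}$$

*Integration.* The map $T_{nJ}$ takes $[0,u_1]$ onto $[u_n,u_{n+1}]$. A finite limit of $(u_n)$ is an empty time, so $\lim u_n\ge b$. The left side of (7) therefore integrates to $\Pi b$.

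On the right, $\int\xi_0=\min(u_1,b)$. During $[T_{j-1}(0),T_j(0)]$, station $j$ works without pause, and it serves pipeline work $Q_j(0)m$. Thus $\int\xi_0$ is at most $\sum_jQ_j(0)m$ plus the side work served at these stations in these intervals before time $b$. By (5), these pipeline terms and all the terms containing $E'$ together contribute at most $V^{\mathrm p}(0)$.

The term $(S_j\circ T_i)'$ contributes at most the side work served at $j$ during $[T_i(0),T_{i+J}(0)]\cap[0,b]$. For each $j$, all the intervals used have disjoint interiors. The side terms therefore total at most $S(0,b)$, which proves (1).

*The refinement.* The classes in $\mathcal L$ contribute to $\int\xi_0$ at most their workload at time 0. For $n\ge1$, they contribute to $\xi_n$ only where $j_n(x)=1$. At such $x$, with $i=(n-1)J+1$,
$$u_n\le T_{nJ}(x)=T_i(x)\le T_i(u_1)=f_1(u_n),$$
and $u_n<b$. Their contribution is thus at most their work served during $[u_n,f_1(u_n)]$. This is their workload at time $u_n$, which proves (2). ∎

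**Proof of Theorems 1(a) and 2(a).** Let $V(t)=Z(t)(I-P)^{-1}m$. By (F1), $S(a,b)$ is at most the remaining side work at time $a$ plus $\varphi(b-a)$. If the network is nonempty on $(a,b)$, apply Lemma 1 from times decreasing to $a$. This gives
$$(\Pi-\varphi)(b-a)\le V(a).$$
For $\varphi<\Pi$, the network therefore empties by time $V(0)/(\Pi-\varphi)$. It stays empty, since a nonempty interval starting at an empty time would have length zero. Taking $\varphi=0$ gives Theorem 2(a).

Dai's theorem [8], in its form for FIFO networks [7; 6, Chapter 4], states that the network is stable if all fluid solutions with $|Z(0)|\le1$ vanish from some common time on. This gives Theorem 1(a). ∎

### A.3 Amplification

**Proof of Lemma 2.** Choose $\vartheta\in(0,1)$ and an integer $r\ge1$ with
$$\prod_j\sum_{i=0}^r(\vartheta\rho_j)^i\ge\Gamma.$$
Put $k_j=(n_1+rJ)(r+1)^{j-1}$ and $K_0=k_J$. For $1\le k\le K_0$, set
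$$w_{j,k}=\vartheta\rho_j\mathbf 1\{k=k_j\}+(1-\vartheta)\rho_j/K_0.$$
Sessions arrive at rate 1. After each turn they continue with probability $\zeta$, up to $K_0$ turns. Turn $k$ has mean $w_{j,k}\zeta^{1-k}$ at station $j$. The loads are then $\rho_j$, and for small $\zeta$ the means increase with $k$.

Let $0\le n\le n'$. The sessions arriving in $[u_n,u_{n'}]$ take turn $k_j$ within $[u_{n+k_j-1},u_{n'+k_j}]$. Their work at station $j$ must fit in that interval, so
$$u_{n'+k_j}-u_{n+k_j-1}\ge\vartheta\rho_j\,(u_{n'}-u_n).$$
For $\beta\in\{0,\dots,r\}^J$ put $\ell(\beta)=\sum_j\beta_jk_j$. Iterating from $(n,n')=(0,n_1)$ gives
$$u_{\ell(\beta)+n_1}-u_{\ell(\beta)-|\beta|}\ge u_{n_1}\prod_j(\vartheta\rho_j)^{\beta_j}.$$
Distinct $\beta$ have values of $\ell$ at least $n_1+rJ$ apart, and $|\beta|\le rJ$. The index intervals therefore have disjoint interiors. Sum over $\beta$ and take $n_2=n_1+r\sum_jk_j$. ∎

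**Proof of Theorem 2(b).** The stall gives $u_1\ge V$. Apply Lemma 2 with $n_1=1$, and then (O). ∎

### A.4 The unstable network

One construction serves both remaining statements. Let $G$ be strongly connected. Suppose that it contains the edge $1\to2$ and a simple cycle $C$, possibly a loop, that passes through station 1 and avoids station 2. We allow two cases:

- **(i)** there is no pipeline traffic, so $\rho=0$ and $\Pi=1$;
- **(ii)** $\rho\in(0,1)^J$, the graph is the pipeline cycle with a loop added at station 1, and $C$ is that loop.

In both cases $\varphi_j>0$ and $\varphi>\Pi$. In case (i), the map $\Phi$ and Lemma 1 remain available even if $G$ lacks the pipeline's edges.

A *tour* is a fixed list of $L$ visits along a closed walk in $G$. It starts at station 2, ends at station 1, and contains $1,2,\dots,J$ as a subsequence. A *round* is the list of visits once around $C$, ending at station 1. Let $d$ and $h$ be the compositions of the maps $f_j$ along a tour and along a round. Then
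$$\Phi\le d\le\Phi^L.$$

**The pipeline workload.** Choose $\theta\in(0,1)$, $\eta\in(0,1/10]$ and $\Gamma$ with
$$\theta\Gamma\varphi\ge1+4\eta,$$
where $\Gamma=1$ in case (i) and $\Gamma<1/\Pi$ in case (ii). Put $n_1=2JL$.

In case (ii), take the workload, its maximal turn count $K_0$, and $n_2$ from Lemma 2. Let $C_0\ge1$ be a constant with $V^{\mathrm p}\le C_0|Z^{\mathrm p}|$. In case (i), put $n_2=n_1$ and $K_0=C_0=1$. Define
$$\chi=\min\Big\{\frac1{10},\ \frac{1-\theta}2\min_j\varphi_j\Big\},\qquad \kappa=\frac{(1-\rho_1)\chi}4,\qquad \delta=\frac{\Pi\kappa^2}{100C_0},$$
$$B=4+\frac{4C_0+8\varphi}{\Pi},\qquad \Lambda=B+5.$$

**The side route.** Side jobs arrive at rate 1 and pass through five parts.

1. **Hold.** Repeat tours, moving on with probability $p$ after each. Arrivals join at one fixed visit of the tour, which may be at any prescribed station.
2. **Gather.** Repeat rounds, moving on with probability $q$ after each.
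3. **Work.** Make $N$ tours. For each $j$, one visit to station $j$ in tour $2j$ is *heavy*. The first visit of the first tour, at station 2, is called class $*$.
4. **Lid.** Make $K$ rounds. Each visit to station 1 has mean $\kappa/K$.
5. **Lock.** Visit station 2 once, with mean $\chi$, and leave.

All other visits are *quick* and have mean $\varepsilon$. A job's expected remaining quick work is at most
$$\bar\varepsilon=\varepsilon\,(L/p+J/q+LN+JK).$$
The heavy means are set so that the side load at station $j$ is exactly $\varphi_j$. In particular, a job's work in visits that are not quick is at most $\varphi$ in mean.

**The remaining parameters.** For a further parameter $\sigma>0$, write
$$s=\sigma+(pN+qK)\Lambda,\qquad \omega=\varphi s+\bar\varepsilon\Lambda,$$
$$\delta_0=\frac{B}{\lfloor(N-1-n_2)/K_0\rfloor},\qquad \delta_1=\delta_0+\frac{C_0\delta_0+\omega}{\Pi}.$$
Choose, in this order, $N>n_2+K_0$ large, $\sigma$ and $p$ small, an integer $N'\ge N$ large, $K$ large and even, $q$ small, and $\varepsilon$ small, so that
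$$L\,(1+C_0+\chi/\kappa)^L\,(C_0\delta_1+\omega+\kappa/K)\le\delta,\tag{8}$$
$$s\le\eta,\qquad qK\Lambda\le\frac\sigma2,\qquad (1-p)^{N'}\Lambda\le\eta,\qquad \frac{LN'\kappa\Lambda}K\le\delta.\tag{9}$$
By (8), both $\delta_1$ and $\omega$ are at most $\delta$. Hence $\varphi pN+\bar\varepsilon\le\Pi/2$ and $\bar\varepsilon\le\chi$. The heavy mean at station $j$ is therefore at least $\varphi_j-2\chi\ge\theta\varphi_j$.

Let $M_{\mathrm{in}}$ be the mass in Gather, Work and Lid, excluding class $*$. Let $M_{\mathrm{out}}$ be the mass in Hold, Lock and the pipeline classes.

**Proposition 4 (one cycle).** *Every fluid solution with*
$$Z_*(0)=1,\qquad M_{\mathrm{in}}(0)\le\sigma,\qquad M_{\mathrm{out}}(0)\le2$$
*has a time $e\le B+1$ at which*
$$Z_*(e)\ge1+2\eta,\qquad M_{\mathrm{in}}(e)\le\sigma/2,\qquad M_{\mathrm{out}}(e)\le3/2.$$
*Moreover, $|Z|\ge1/2$ on $[0,e]$.*

**Proof.** Call the initial class-$*$ fluid the *batch*. Put $d_i=d^i(0)$ and
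$$a=d_{N-1},\qquad b=d_N,\qquad c=h^K(b).$$
Let $e\le\infty$ be the first time at or after $b$ at which all stations of $C$ are empty. If $e$ is finite then $h(e)=e$, so in any case $c\le e$.

The batch finishes its $i$th tour within $[d_{i-1},d_i]$. It therefore enters Lid during $[a,b]$, and has left Lid by time $c$.

*Step 1: the length of the cycle.* The batch's heavy visit to station $j$ is served within $[d_{2j-2},d_{2j}]$. Summing over $j$ gives $u_{n_1}\ge d_{2J}\ge\theta\varphi$. Hence
$$b\ge a\ge u_{n_2}\ge\theta\Gamma\varphi\ge1+4\eta.\tag{10}$$

The initial side mass is at most 4. By (R), the mass leaving Hold before time $b$ is at most $pN(4+b)$. By (O) and Lemma 1,
$$\Pi b\le2C_0+4\varphi+(\varphi pN+\bar\varepsilon)(4+b).$$
So $b\le B$. All side fluid that appears by time $B+1$ has total mass at most $\Lambda$.

Call a parcel outside the batch a *stray* if it does one of the following:

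- it is counted in $M_{\mathrm{in}}(0)$;
- it leaves Hold before time $b$;
- it leaves Gather between $b$ and $\min(c,a+1)$.

By (R), strays have mass at most $s$. Up to time $B+1$, their work and all quick work together amount to at most $\omega$.

Fluid initially in Lock has left by time $u_1$. All other side fluid, apart from the batch and the strays, makes only quick visits until it has passed class $*$. It does not enter that class before $\min(c,a+1)$.

*Step 2: the network is quiet at time $a$.* We have $u_{N-1}\le a\le B$. By the pigeonhole principle, there is an $n$ with $n_2+K_0\le n\le N-1$ and $u_n-u_{n-K_0}\le\delta_0$. Pipeline fluid present at time $u_{n-K_0}$ has left by $u_n$, so $|Z^{\mathrm p}(u_n)|\le\delta_0$.

During $[u_n,a]$, the batch has finished its heavy visits and has not reached Lid. The side work served in this interval is therefore at most $\omega$. Lemma 1 gives $a-u_n\le(C_0\delta_0+\omega)/\Pi$, so $|Z^{\mathrm p}(a)|\le\delta_1$.

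Let $t\in[a,b]$. Passing through Lid takes work $\kappa$ per unit of mass at station 1. So at most $(t-a)/\kappa$ of the batch has reached Lock by time $t$. Hence, for every $j$,
$$W_j(t)\le C_0(\delta_1+t-a)+\omega+\frac\kappa K+\frac\chi\kappa\,(t-a).$$
Apply this at each of the $L$ steps that lead from $a$ to $b=d(a)$. With (8), we obtain
$$b-a\le\delta,\qquad |Z^{\mathrm p}(a)|\le\delta.\tag{11}$$

*Step 3: the short cycle empties while station 2 is blocked.* The batch's work in Lock, which totals $\chi$, is served within $[a,f_2(c)]$. Thus
$$f_2(c)\ge a+\chi.\tag{12}$$
So fluid that enters class $*$ after time $c$ stays there until at least $a+\chi$.

Let $b\le t\le\min(e,a+\chi)$. Some station of $C$ is busy at every time in $[b,t)$. The work served on $C$ in this interval consists of pipeline work, the batch's Lid work, stray work and quick work. The batch's Lock work is not included, because station 2 is not on $C$. In both cases (i) and (ii), therefore,
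$$t-b\le C_0\delta+\rho_1(t-a)+\kappa+\omega.$$
With (11), this gives
$$(1-\rho_1)(t-a)\le\kappa+3C_0\delta\le2\kappa,$$
that is, $t\le a+\chi/2$. It follows that
$$c\le e\le a+\chi/2.\tag{13}$$

*Step 4: Hold empties before time $c$.* Completing $K/2$ rounds of Lid takes work $\kappa/2$ per unit of mass at station 1. By (11), the part of the batch that has done so by time $b$ has mass at most $2\delta/\kappa\le1/2$.

The rest of the batch has mass at least $1/2$. It has at least $K/2$ rounds to make after its current one, so it stays in Lid until at least $h^{K/2}(b)$. By that time it has completed $K/2$ visits to station 1 since time $b$. Hence
$$c\ge h^{K/2}(b)\ge b+\kappa/4.$$
In particular, at most $2\delta/\kappa$ of the batch reaches Lock before time $b+\kappa/4$.

Put $t=\min\{\Phi^{LN'}(b),\,b+\kappa/4\}$. By (O), Lemma 1 applies on $[b,t]$. Take $\mathcal L$ to be the Lid classes at station 1. Their workload is at most $\kappa\Lambda/K$, and the sum (2) has at most $LN'$ terms. Also $|Z^{\mathrm p}(b)|\le2\delta$. So
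$$\Pi(t-b)\le2C_0\delta+\omega+\frac{2\chi\delta}\kappa+\frac{LN'\kappa\Lambda}K\le\frac{5C_0\delta}\kappa=\frac{\Pi\kappa}{20}.$$
Thus $t<b+\kappa/4$, and
$$d^{N'}(b)\le\Phi^{LN'}(b)<c.$$

This has two consequences. By (R) and (9), at most $\eta$ of the fluid in Hold at time $b$ is still there at time $c$. Since $N'\ge N$, all fluid in Work at time $b$ has left Work by time $c$.

*Step 5: the state at time $e$.* By (10), the side fluid arriving in $[0,b]$ has mass at least $1+4\eta$. Discard the strays and the part still in Hold at time $e$, each of mass at most $\eta$. Gather is empty at time $e$, because it lies on $C$. The remaining fluid has therefore left Gather, and did so after time $c$. By (12) and (13), it is still in class $*$. Thus $Z_*(e)\ge1+2\eta$.

Lid is also empty at time $e$. By Step 4 and (12), any fluid in Work beyond class $*$ entered Work between $b$ and $c$. By (R) and (9), $M_{\mathrm{in}}(e)\le qK\Lambda\le\sigma/2$.

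At time $e$, Hold contains at most $\eta+\chi$, the pipeline classes at most $\delta+\chi$, and Lock at most $1+s$. Each of $\eta,\chi,\delta,s$ is at most $1/10$, so $M_{\mathrm{out}}(e)\le3/2$.

Finally, the batch leaves the network only through service in Lock after time $a$. By (13), at most $(e-a)/\chi\le1/2$ of it has left by time $e$. ∎

### A.5 From the fluid cycle to transience

Consider the stochastic network of §A.4. Call a state *good of size $n$* if $Z_*=n$, $M_{\mathrm{in}}\le\sigma n$ and $M_{\mathrm{out}}\le2n$. The order of jobs within the queues is arbitrary. A path from such a state *succeeds* if it reaches a good state of size at least $(1+\eta)n$ before it empties.

Generate the network from its sequences of interarrival times, service times for each class, and routing indicators for each class. Call these primitives *$(n,\tau)$-regular* if, in every sequence, each of the first $n/\tau$ partial sums is within $\tau n$ of its mean.

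We claim that there are $\tau>0$ and $n_0$ such that every $(n,\tau)$-regular path from a good state of size $n\ge n_0$ succeeds. Otherwise there are unsuccessful regular paths with $n\to\infty$ and $\tau\to0$. Divide time and mass by $n$. The rescaled primitives converge to their linear means, uniformly on compact sets.

The usual pathwise fluid-limit argument now applies [6, Chapter 4; 7]. The rescaled busy times are 1-Lipschitz, so along a subsequence the rescaled processes converge uniformly on compact sets. The balance, non-idling and FIFO identities pass to the limit as (F1)–(F3). This limit satisfies the hypotheses of Proposition 4. Its conclusions meet each requirement for success with strict slack, so the paths succeed for large $n$. This contradiction proves the claim.

Fix this $\tau$. By Chernoff's bound and a union bound, regularity fails with probability at most $c_1\exp(-c_2n)$, for some constants $c_1,c_2>0$. Apply the strong Markov property at the successive times of success. From a good state of size $n\ge n_0$, every attempt succeeds with probability at least
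$$1-\sum_{i\ge0}c_1\exp\big(-c_2(1+\eta)^in\big),$$
which is positive for large $n$. On this event the sizes tend to infinity, so the times of success do too, and the network never empties.

The state consisting of $n$ jobs of class $*$ is good. It can be reached from the empty state: let $n$ side jobs arrive, and let them advance together, one visit at a time. So the empty state is transient. Every state leads to the empty state, and hence every state is transient. Only finitely many states have a given population, so the population tends to infinity almost surely.

**Proof of Theorem 1(b).** Use case (ii), with side arrivals joining Hold at station 1. ∎

**Proof of Theorem 3.** For (a), regard all traffic as side traffic and apply Theorem 1(a) with $\Pi=1$.

For (b), we first find a simple cycle $C$ of $G$ that misses a vertex. If $G$ has no Hamiltonian cycle, any simple cycle will do. If it has one, then $G$ also has an edge outside it, and that edge closes a shorter cycle.

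By strong connectivity, some edge leads from a vertex of $C$ to a vertex outside $C$. Label its endpoints 1 and 2. Now use case (i) with $\varphi_j=r_j$, and let arrivals join Hold at the prescribed station. ∎
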